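# Anytime-Valid Tests of Group Invariance beyond Compactness: Optimal Growth for Time Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct anytime-valid tests of invariance under countable groups, and we determine how fast evidence can grow against the hypothesis that $K$ data streams are stationary and mutually independent. For every stationary alternative, the optimal logarithmic growth is the divergence from a local orbit average, up to an additive constant and a factor of three in the sample size. Anytime validity costs at most a further $(1+o(1))\ln\ln n$, and some alternative forces this cost. Suppose in addition that the alternative is ergodic and consists of $c$ independent sets of streams, within each of which every split has a positive mutual information rate. Then the optimal evidence has order $n^{K-c}$, however strong the dependence. A single e-process attains this order almost surely under all such alternatives. They include every stationary law with a trivial remote past.

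## 1. Introduction

Consider data $X=(X_i)_{i\in\mathbb I}$ whose coordinates are revealed over time, and a countable group $G$ that permutes these coordinates. We want to test

$$\mathcal H_0:\quad gX\overset{\mathcal D}{=}X\quad\text{for all } g\in G.\tag{1}$$

If $G=\mathbb Z$ shifts one data stream, (1) says that the stream is stationary. If $G=\mathbb Z^K$ shifts $K$ streams separately, (1) holds whenever the streams are stationary and mutually independent. A test of (1) is then a test of independence that tolerates any serial dependence within the streams.

An *e-value* is a nonnegative statistic with mean at most one under every $Q\in\mathcal H_0$. An *e-process* is an adapted sequence $(E_n)_{n\ge1}$ such that $E_\tau$ is an e-value for every bounded stopping time $\tau$. Rejecting as soon as $E_n\ge1/\alpha$ gives an anytime-valid test of level $\alpha$ (Ramdas et al., 2023). Performance under an alternative $P$ is usually measured by $\mathbf E_P[\ln E_n]$ (Grünwald et al., 2024).

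For compact groups, Lardy and Pérez-Ortiz (2024) rank the data within their orbit and bet on the ranks with the conformal martingales of Vovk et al. (2005). They prove log-optimality against a class of alternatives. They also test independence through invariance under a product group, extending Henzi and Law (2023). At a fixed sample size, the log-optimal e-value is the likelihood ratio between $P$ and its group average (Koning, 2023). These constructions need a Haar probability measure, which the time shifts do not have.

We obtain three results for this noncompact setting.

1. An average over a finite window in the group can replace the Haar average (Theorem 1). For $K$ streams and any stationary alternative, it gives the optimal growth up to an additive constant and a factor of three in time (Theorem 2).
2. For stationary alternatives, the further cost of anytime validity is at most $(1+o(1))\ln\ln n$. An example with two streams shows that the coefficient cannot be lowered (Theorem 2).
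3. Our main result is that the optimal evidence has order $n^{K-c}$, where $c$ is the number of independent sets into which the streams split (Theorem 3). It assumes that the alternative is ergodic and that every split within such a set has a positive information rate. One e-process attains this order for all these alternatives, with no logarithmic loss.

Thus, under the assumptions of the third result and when $c<K$, rejection at level $\alpha$ takes order $\alpha^{-1/(K-c)}$ observations as $\alpha\to0$.

Harris (2020) and Yuan and Shou (2024) give fixed-sample shift tests for two stationary series. Ryabko (2019) and Yao (2026) prove impossibility results for consistent independence tests against all ergodic alternatives. Yao and Zhou (2026) use shifted scores to study when dependence can be detected with the level controlled at every sample size. Our subject is the optimal growth of evidence, which to our knowledge has not been determined. Iterated-logarithm costs of anytime validity for composite nulls are studied by Corenflos (2026).

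Sections 2 and 3 give two constructions. Section 4 treats optimality against a given alternative. Section 5 contains the main theorem and an extension to testing stationarity, and Section 6 discusses limitations. The proofs are collected in Appendix A.

## 2. Group actions and windows in the orbit

Let $\mathbb I$ be countable, and let each $X_i$ take values in a standard Borel space $\mathcal X$. The action of $G$ on $\mathbb I$ induces the action $(gx)_i=x_{g^{-1}i}$. For $W\subseteq\mathbb I$, write $P_W$ for the law of $(X_i)_{i\in W}$ under $P$.

In the *stream model*, $\mathbb I=[K]\times\mathbb Z$ with $[K]=\{1,\dots,K\}$, and $G=\mathbb Z^K$ acts by

$$(T^ux)_{i,t}=x_{i,t+u_i}.$$

Let $S=T^{(1,\dots,1)}$. The words *stationary* and *ergodic* refer to $S$. Only positive times are observed. The $\sigma$-algebra $\mathcal F_n$ is generated by times $1,\dots,n$, and $P_n$ is the restriction of $P$ to $\mathcal F_n$.

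Our upper bounds use the *$L$-periodization* of a law $P$. Draw the first $L$ observations from $P$, repeat each stream periodically, and shift the streams by independent uniform phases in $\{0,\dots,L-1\}$. The result is a mixture of products of stationary laws. For this reason our upper bounds in the stream model also hold when validity is required only for independent stationary streams. Our constructions are valid under all of (1).

An infinite orbit has no uniform distribution, but the data can be placed uniformly within a finite part of it. Fix a nonempty finite set $F\subseteq G$ and draw $g$ uniformly from $F$. Under (1), $g^{-1}X$ is independent of $g$, so $X$ occupies a uniform position in the list $(g'g^{-1}X)_{g'\in F}$. This backward-then-forward device is due to Besag and Clifford (1989). Averaging over $g$ removes the randomization.

**Proposition 1.** *For every measurable $f\ge0$, the statistic*

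$$e_{F,f}(x)=\sum_{g\in F}\frac{f(x)}{\sum_{g'\in F}f(g'g^{-1}x)},\qquad 0/0:=0,\tag{2}$$

*is an e-value for (1).*

## 3. Testing group invariance with counting e-processes

Mixing the statistics (2) over growing windows gives an e-process, but each window must pay for its mixture weight. The next construction lets all window sizes share one budget.

**Proposition 2.** *Let $g_1,g_2,\dots\in G$, let $B_1,B_2,\dots$ be events, and put*

$$E_\infty(x)=\sum_{j\ge1}\mathbf 1\{x\in B_j,\ \ g_i^{-1}g_jx\notin B_i\text{ for all }i<j\}.\tag{3}$$

*If $Q\in\mathcal H_0$ and $Z\ge0$ is invariant under every $g_j$, then $\mathbf E_Q[ZE_\infty]\le\mathbf E_Q[Z]$.*

When all the $B_j$ coincide, this is the extension of the lemma of Kac (1947) to countable groups by Meyerovitch and Weiss (2024). We will let the events become more demanding along the list.

Take $Z=1$ and count each term of (3) once the data it depends on have been observed. This gives a nondecreasing e-process. It uses no external randomization and is valid at all stopping times of the data filtration.

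**Example 1 (Two streams).** Suppose that under $P$ the pairs $(X_{1,t},X_{2,t})$ are i.i.d. and dependent, with density $\lambda$ relative to the product of their marginals. Let $g_d=T^{(d,0)}$, fix $\varepsilon\in(0,1)$, and put

$$B_d=\Big\{\prod_{t=1}^d\lambda(X_{1,t},X_{2,t})\ge d(d+1)/\varepsilon\Big\}.$$

Let $E_n$ be the sum of the first $n$ terms of (3). It counts the times $d\le n$ at which the two records match, while no proper final segment of the first record matches the beginning of the second.

For $u\ge1$, the product $\prod_{t\le d}\lambda(X_{1,t+u},X_{2,t})$ has mean one under $P$, as is seen by integrating out the factors from last to first. By Markov's inequality, each term of (3) is therefore blocked by an earlier one with probability at most $\varepsilon$. The law of large numbers gives $P(B_d)\to1$, so

$$\mathbf E_P[E_n]\ge(1-\varepsilon-o(1))\,n.$$

Conversely, let $Q$ be the $n$-periodization of $P$. Its two phases agree with probability $1/n$, and then the observations are a cyclic rotation of an i.i.d. sample. Hence $P_n\le nQ_n$, and no $\mathcal F_n$-measurable e-value has mean above $n$ under $P$.

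## 4. Optimality

Fix an alternative $P$ and a finite set $W\subseteq\mathbb I$. Let $V(W)$ be the supremum of $\mathbf E_P[\ln e]$ over e-values that depend only on the coordinates in $W$.

Let $P^F$ be the law of $g'g^{-1}X$, where $X\sim P$ and $g,g'$ are uniform on $F$, all independently. Define

$$D(W,F)=\mathrm{KL}(P_W\,\|\,P^F_W),\qquad W^F=FF^{-1}W.$$

Since $P^F\ge P/|F|$, we have $D(W,F)\le\ln|F|$.

**Theorem 1.** *Let $G$ be countable and let $P$ be arbitrary.*

*(i) With $f=\mathrm dP_W/\mathrm dP^F_W$, the e-value (2) depends only on $W^F$ and satisfies $\mathbf E_P[\ln e_{F,f}]\ge D(W,F)$.*

*(ii) Let $\Lambda$ be a normal subgroup of finite index. Suppose that the elements of $F$ lie in distinct cosets of $\Lambda$, and that the points of $W^F$ lie in distinct $\Lambda$-orbits. Then*

$$V(W)\le D(W,F)+\ln\frac{[G:\Lambda]}{|F|}.$$

For a finite group and an invariant $W$, taking $F=G$ and $\Lambda$ trivial recovers the known identity $V(W)=D(W,G)$.

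In the stream model, write $V_n$ and $D_n$ for these quantities with $W=[K]\times\{1,\dots,n\}$ and $F=\{0,\dots,n-1\}^K$. Every e-process and every stopping time $\tau\le n$ satisfy $\mathbf E_P[\ln E_\tau]\le V_n$.

**Theorem 2.** *In the stream model, the following hold.*

*(i) For every stationary $P$ and every $n$,*

$$V_n-K\ln3\le D_n\le V_{3n}.$$

*(ii) For every stationary $P$, there is a nondecreasing e-process with*

$$\mathbf E_P[\ln E_{3n}]\ge V_n-(1+o(1))\ln\ln n.$$

*(iii) For $K=2$ and $\mathcal X=\mathbb R$, there is a stationary ergodic $P$ with $V_n=\ln n+O(1)$ such that, for every e-process and every integer $a\ge1$,*

$$\limsup_{n\to\infty}\frac{V_n-\mathbf E_P[\ln E_{an}]}{\ln\ln n}\ge1.$$

The e-process in (ii) uses knowledge of $P$. For a broad class of alternatives, the next section removes both this requirement and the logarithmic loss.

## 5. Applications and extension

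### 5.1. The growth exponent for independence

Fix a refining sequence of finite partitions of $\mathcal X$ that generates its $\sigma$-algebra. The *level-$s$ quantization* replaces each observation by its cell in the $s$th partition.

Let $P$ be stationary. Two disjoint sets of streams have *positive information rate* if, at some level, their quantizations $U$ and $U'$ satisfy

$$\lim_{n\to\infty}\frac1n\,I(U_1,\dots,U_n;\,U'_1,\dots,U'_n)>0,$$

where $I(\cdot\,;\cdot)$ is mutual information.

**Definition 1.** A set $J\subseteq[K]$ is *linked* if $I$ and $J\setminus I$ have positive information rate for every nonempty proper subset $I\subset J$. Singletons are linked. Let $c^+(P)$ be the smallest number of linked sets that partition $[K]$. Let $c(P)$ be the largest number of mutually independent sets of streams that partition $[K]$.

A linked set cannot meet two parts of an independent partition, so $c(P)\le c^+(P)$.

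**Theorem 3.** *In the stream model there is a single nondecreasing e-process $E^*$ for (1) such that the following hold.*

*(i) For every stationary ergodic $P$ there is a constant $\kappa>0$ with*

$$\liminf_{n\to\infty}\frac{E^*_n}{n^{K-c^+(P)}}\ge\kappa\qquad P\text{-almost surely}.$$

*(ii) For every stationary $P$, every $\mathcal F_n$-measurable e-value $e$ satisfies*

$$\mathbf E_P[e]\le2^Kn^{K-c(P)}.$$

*(iii) The two exponents agree if $[K]$ is linked. They also agree if the remote past $\bigcap_m\sigma(X_{i,t}:i\in[K],\,t\le-m)$ is trivial under $P$.*

The last condition holds for every strongly mixing process in Rosenblatt's sense, at any mixing rate. The first condition involves no mixing at all.

**Corollary 1.** *Let $P$ be stationary and ergodic with $c(P)=c^+(P)<K$, and put $r=K-c(P)$.*

*(i) Both $V_n$ and $\mathbf E_P[\ln E_n^*]$ equal $(r+o(1))\ln n$.*

*(ii) For any $\mathcal F_n$-measurable e-values $e_n$, even if tuned to $P$ and $n$, the ratios $e_n/E^*_n$ are bounded in $P$-probability.*

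*(iii) The rejection time $\tau_\alpha=\inf\{n:E_n^*\ge1/\alpha\}$ satisfies $\limsup_{\alpha\to0}\alpha^{1/r}\tau_\alpha\le\kappa^{-1/r}$ almost surely. The rejection time $\tau$ of any level-$\alpha$ test satisfies $P(\tau\le n)\le2^K\alpha n^r$.*

For example, take two independent streams of fair bits, and let the third stream be their sum modulo two. Every pair of streams is independent. Treating two of the streams as one limits the mean evidence to $4n$. Yet the three streams are linked, so $E^*$ attains order $n^2$.

### 5.2. Construction of the e-process

A *local function* is a function of finitely many quantized observations, at some level, with rational values in $[-1,1]$. There are countably many local functions.

Fix a set $J$ of $r+1\ge2$ streams and relabel them $1,\dots,r+1$. The last stream is never shifted, so we identify $u\in\mathbb Z^r$ with $(u,0)$. A *design* $\vartheta$ for $J$ consists of:

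- a rational number $\delta>0$ and a power of two $M$;
- for each nonempty proper $I\subset J$, a local function $\varphi_I$ of the streams in $I$ and a local function $\psi_I$ of the streams in $J\setminus I$, both depending only on times in $(-M,0]$.

For each *scale* $k\in\{M,2M,4M,\dots\}$, define

$$A_k=\Big\{x:\frac1k\sum_{t=k+1}^{2k}(\varphi_I\psi_I)(S^tx)>\delta\ \text{ for all }I\Big\},\qquad C_k=\big(M\mathbb Z\cap[k,2k)\big)^r.$$

List the pairs $(k,v)$ with $v\in C_k$, first by scale and then lexicographically. Apply (3), assigning the group element $T^v$ and the event $A_k$ to $(k,v)$. The resulting term equals one precisely when

$$x\in A_k\quad\text{and}\quad T^{v-d}x\notin A_j\ \text{ for every earlier pair }(j,d).\tag{4}$$

If $j=k$, the entries of $v-d$ lie in $[M-k,k-M]$. If $j<k$, they lie in $[M,2k-j]$. Hence (4) involves only times $1,\dots,3k$. Let $E_n^\vartheta$ be the sum of the terms with $3k\le n$.

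For each partition of $[K]$, and each choice of designs for its parts with at least two elements, multiply the corresponding processes $E^\vartheta$. The partition into singletons gives the constant one. Define $E^*$ as a mixture of these countably many products, with positive weights that sum to one.

Applying Proposition 2 to one factor at a time, with $Z$ the product of the remaining factors, gives $\mathbf E_Q[E^*_\infty]\le1$ for all $Q\in\mathcal H_0$. So $E^*$ is a nondecreasing e-process.

### 5.3. Stationarity of a single stream

For $K=1$, a one-sided version of (2) handles alternatives with no structure at all.

**Proposition 3.** *Let $K=1$, let $P$ be any law of $(X_t)_{t\ge1}$, and let $\bar P_n$ be the average over $0\le u<n$ of the laws of $(X_{u+1},\dots,X_{u+n})$. With $f=\mathrm dP_n/\mathrm d\bar P_n$, the statistic*

$$e=f\exp\Big(-\frac1n\sum_{u=0}^{n-1}f\circ S^u\Big)$$

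*is an e-value for stationarity, and*

$$V_n-\ln2\ \le\ \mathrm{KL}(P_n\|\bar P_n)\ =\ \mathbf E_P[\ln e]+1\ \le\ V_{2n}+1.$$

## 6. Discussion

### 6.1. Dependence with zero information rate

When $c(P)<c^+(P)$, Theorem 3 leaves a gap, and either of its exponents can be the optimal fixed-sample one. Two identical alternating streams with a uniform initial phase have $V_n\le\ln2$, since their law is at most twice the product of its marginals. The example for Theorem 2(iii) has $V_n=\ln n+O(1)$. Both have $c=1$ and $c^+=2$, because the streams share only a process of zero entropy. Theorem 2 still describes $V_n$ in such cases, but we do not claim that $E^*$ attains it.

### 6.2. The role of mixing assumptions

The bound in Theorem 3(ii) persists if the null is restricted to geometrically mixing streams with unspecified rates. In a periodic stream, let the phase pause with probability $\varepsilon$ at each step. The stream becomes a function of a finite, irreducible, aperiodic Markov chain. Letting $\varepsilon\to0$ shows that an e-value for independent streams of this kind is also valid under every periodization.

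We have not optimized $\kappa$, which includes a mixture weight and can be very small. When the form of the dependence is known, a single list of events as in Example 1 is preferable.

## Appendix A. Proofs

### A.1. Proofs of Propositions 1 and 2

Let $Q\in\mathcal H_0$. Replacing $X$ by $gX$ in the term of (2) indexed by $g$ leaves its mean unchanged. Therefore

$$\mathbf E_Q[e_{F,f}]=\mathbf E_Q\Big[\frac{\sum_{g\in F}f(gX)}{\sum_{g'\in F}f(g'X)}\Big]\le1.$$

Similarly, replacing $X$ by $g_j^{-1}X$ in the $j$th term of (3) gives

$$\mathbf E_Q[ZE_\infty]=\sum_j\mathbf E_Q\big[Z\,\mathbf 1\{g_j^{-1}X\in B_j,\ g_i^{-1}X\notin B_i\text{ for all }i<j\}\big].$$

The events on the right are disjoint. ∎

### A.2. Proof of Theorem 1

(i) The set $FF^{-1}$ is symmetric, so (2) depends only on $W^F$. Put

$$Z(x)=|F|^{-2}\sum_{g,g'\in F}f(g'g^{-1}x).$$

Then $\mathbf E_P[Z]=\int f\,\mathrm dP^F=1$. Convexity of $z\mapsto1/z$ gives $e_{F,f}\ge f/Z$. By Jensen's inequality,

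$$\mathbf E_P[\ln e_{F,f}]\ge D(W,F)-\mathbf E_P[\ln Z]\ge D(W,F).$$

(ii) Draw $X\sim P$. Define $X'$ to equal $X_i$ on the whole $\Lambda$-orbit of each $i\in W^F$, and to equal a fixed letter elsewhere. Then $\Lambda$ fixes $X'$, so $hX'$ depends only on the coset $h\Lambda$. Let $Q$ be the law of $hX'$ for an independent uniform coset. Then $Q\in\mathcal H_0$.

For $h\in FF^{-1}$, the configurations $hX'$ and $hX$ agree on $W$. For each $g\in F$, at most one $g'\in F$ puts $g'g^{-1}$ in a prescribed coset. It follows that

$$P^F_W\le\frac{[G:\Lambda]}{|F|}\,Q_W.$$

For any e-value $e$ that depends only on $W$,

$$\mathbf E_P[e/f]\le\int e\,\mathrm dP^F\le[G:\Lambda]/|F|.$$

Jensen's inequality, applied to $\ln(e/f)$, finishes the proof. ∎

### A.3. Proof of Theorem 3

We first turn positive information rates into a design. The entropy identities used here are classical (see Pinsker, 1964), and we include their derivations. Unless indicated otherwise, expectations are under $P$.

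**Lemma 1.** *Let $P$ be stationary and let $J$ be linked, with $|J|\ge2$. Choose a quantization level at which every split of $J$ has positive rate. Let $\mathcal G_t$ be generated by the quantized streams in $J$ up to time $t$. There are a rational $\delta>0$, a power of two $m$, and $\mathcal G_0$-measurable local functions $\varphi_I$ of the streams in $I$ and $\psi_I$ of the streams in $J\setminus I$, such that for every nonempty proper $I\subset J$,*

$$\mathbf E[\varphi_I\psi_I]>2\delta,\qquad\mathbf E|\bar\varphi_I|<\delta/10,\qquad\text{where }\bar\varphi_I=\mathbf E[\varphi_I\mid\mathcal G_{-m}].$$

*Proof.* A common level exists because refining a partition cannot decrease mutual information. Let $U$ and $U'$ be the quantized streams in $I$ and $J\setminus I$. Write $H$ for entropy, and let $h=H(U_0\mid U_{<0})$ be the entropy rate of $U$.

The chain rule gives $H(U_1^n\mid U'^n_1)\ge nH(U_0\mid U_{<0},U')$, where $U'$ denotes the entire process. Since the information rate is positive, $H(U_0\mid U_{<0},U')<h$. Hence $U_0$ and $U'$ are not conditionally independent given $U_{<0}$.

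Cylinders generate the relevant $\sigma$-algebras. So there are a letter $z$, a cylinder $B\in\sigma(U_{<0})$, and a signed cylinder indicator $\psi_I$ of $U'$ such that

$$\eta_I=\mathbf 1_B\big(\mathbf 1\{U_0=z\}-P(U_0=z\mid U_{<0})\big)\qquad\text{satisfies}\qquad\mathbf E[\eta_I\psi_I]>0.$$

Next let $Z=(U,U')$. Then

$$I(U_1^n;\mathcal G_0)\le I(Z_1^n;\mathcal G_0)=H(Z_1^n)-nH(Z_0\mid Z_{<0})=o(n).$$

By the chain rule and stationarity,

$$\sum_{m=1}^nH(U_0\mid U_{<0},\mathcal G_{-m})=H(U_1^n\mid\mathcal G_0)=nh+o(n).$$

The summands are nondecreasing in $m$, so they converge to $h$. Thus $I(U_0;\mathcal G_{-m}\mid U_{<0})\to0$. Pinsker's inequality gives $\mathbf E[\eta_I\mid U_{<0},\mathcal G_{-m}]\to0$ in $L^1$, and therefore $\mathbf E[\eta_I\mid\mathcal G_{-m}]\to0$ in $L^1$.

Choose a rational $\delta>0$ with $\mathbf E[\eta_I\psi_I]>3\delta$ for all $I$. Approximate each $\eta_I$ within $\delta/20$ in $L^1$ by a local function $\varphi_I$ of $U$. Translate all the functions by a common amount so that they are $\mathcal G_0$-measurable. By stationarity, both claimed inequalities hold for all large $m$. ∎

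**Proof of (i).** Take a partition of $[K]$ into $c^+(P)$ linked sets. By the definition of $E^*$, it suffices to show the following. For a linked set $J$ of $r+1\ge2$ streams, some design satisfies, almost surely,

$$E_n^\vartheta\ge\tfrac12\big(n/(6M)\big)^r\quad\text{for all large }n.\tag{5}$$

Take $\delta$, $m$, $\varphi_I$ and $\psi_I$ from Lemma 1. Let $M\ge m$ be a power of two large enough for these to form a design. We impose one more lower bound on $M$ at the end. Below, $j$ and $k$ always denote scales.

*Step 1: the two causes of a false match.* Let $u\in(M\mathbb Z)^r$ be nonzero, and put $a=a(u)=\max(u_1,\dots,u_r,0)$. Let $I=I(u)$ be the set of streams in $J$ whose shift equals $a$. It is nonempty and proper, and every other stream in $J$ has shift at most $a-M$. Consequently,

$$\varphi_I(S^tT^uX)=\varphi_I(S^{t+a}X),\qquad\psi_I(S^tT^uX)\text{ is }\mathcal G_{t+a-m}\text{-measurable}.$$

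Define

$$N_j(u)=\frac1j\sum_{t=j+1}^{2j}(\varphi_I-\bar\varphi_I)(S^{t+a}X)\,\psi_I(S^tT^uX).$$

If $T^uX\in A_j$, then at least one of the following holds:

$$N_j(u)>\delta/2,\tag{6}$$

$$\frac1j\sum_{t=a+j+1}^{a+2j}|\bar\varphi_I|(S^tX)>\delta/2.\tag{7}$$

The $t$th summand of $N_j(u)$ is bounded by two in absolute value and is $\mathcal G_{t+a}$-measurable. It has conditional mean zero given $\mathcal G_{t+a-m}\supseteq\mathcal G_a$. Split the sum into the $m$ residue classes modulo $m$. Each class is a martingale sum with $j/m$ terms. Azuma's (1967) inequality gives

$$P\big(N_j(u)>\delta/2\mid\mathcal G_a\big)\le p_j:=m\exp\Big(-\frac{\delta^2j}{32m}\Big).\tag{8}$$

*Step 2: competitors of the same scale.* By the ergodic theorem, $X\in A_k$ for all large $k$, almost surely.

A competitor of scale $k$ in (4) has a nonzero shift $u\in(-k,k)^r$. Since $\sum_k(2k)^rp_k<\infty$, the Borel–Cantelli lemma shows that eventually none of these satisfies (6).

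For these shifts $0\le a<k$. The left side of (7) is therefore at most $k^{-1}\sum_{t=k+1}^{3k}|\bar\varphi_I|(S^tX)$, which tends to $2\mathbf E|\bar\varphi_I|<\delta/2$. So, almost surely, for all large $k$ no term of scale $k$ is blocked by a competitor of that scale.

*Step 3: smaller scales satisfying (7).* Let $R_M$ be the event that

$$\sum_{|t|\le2j}|\bar\varphi_I|(S^tX)>\delta j/2\quad\text{for some }I\text{ and some scale }j\ge M.$$

Since $4\mathbf E|\bar\varphi_I|<\delta/2$, the ergodic theorem gives $P(R_M)\to0$ as $M\to\infty$.

Let $u=v-d$ with $v\in C_k$, $d\in C_j$ and $j<k$. All entries of $u$ are positive, so $a=v_i-d_i$ for some $i\le r$. The window in (7) then lies in $(v_i-j,v_i+j]$. Because $M\le j$, (7) implies that $S^wX\in R_M$ for every $w\in[v_i,v_i+M)$.

The fraction of $v\in C_k$ blocked in this way is thus at most

$$\frac rk\sum_{w=k}^{2k-1}\mathbf 1\{S^wX\in R_M\},$$

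which converges almost surely to $rP(R_M)$.

*Step 4: smaller scales satisfying (6).* Put $b=2k/M$. All the shifts $v-d$ with $j<k$ belong to $\mathcal U_k=(M\mathbb Z\cap(0,2k])^r$, which has $b^r=2^r|C_k|$ elements. For $a\in\{M,2M,\dots,2k\}$, define

$$Y_{j,a}=\frac{\#\{u\in\mathcal U_k:\ a(u)=a,\ N_j(u)>\delta/2\}}{rb^{r-1}}.$$

At most $rb^{r-1}$ shifts in $\mathcal U_k$ have $a(u)=a$, so $0\le Y_{j,a}\le1$. The variable $Y_{j,a}$ is $\mathcal G_{a+2j}$-measurable, and (8) gives $\mathbf E[Y_{j,a}\mid\mathcal G_a]\le p_j$.

A given pair $(u,j)$ blocks at most $|C_j|\le j^r$ values of $v$. The fraction of $C_k$ blocked through (6) is therefore at most

$$r2^r\sum_{j<k}j^r\,\frac1b\sum_aY_{j,a}.\tag{9}$$

Let $\Delta_{j,a}=Y_{j,a}-\mathbf E[Y_{j,a}\mid\mathcal G_a]$. Then $\mathbf E[\Delta_{j,a}^2]\le\mathbf E[Y_{j,a}^2]\le p_j$. Moreover, $\Delta_{j,a}$ and $\Delta_{j,a'}$ are uncorrelated when $|a-a'|\ge2j$. Hence

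$$\mathbf E\Big[\Big(\frac1b\sum_a\Delta_{j,a}\Big)^2\Big]\le\frac{4j}{Mb}\,p_j=\frac{2jp_j}{k}.$$

It follows that (9) is at most $r2^r\sum_{j\ge M}j^rp_j+\rho_k$, where

$$\|\rho_k\|_2\le r2^rk^{-1/2}\sum_jj^r(2jp_j)^{1/2}=O(k^{-1/2}).$$

The scales $k$ are powers of two, so $\sum_k\|\rho_k\|_2<\infty$. Thus $\rho_k\to0$ almost surely.

*Conclusion.* Choose $M$ so large that

$$rP(R_M)+r2^r\sum_{j\ge M}j^rp_j<\tfrac12.$$

By Steps 2–4, almost surely, at least half of the $(k/M)^r$ terms of scale $k$ equal one for all large $k$. Taking the scale with $3k\le n<6k$ proves (5).

**Proof of (ii).** Let $Q$ be the $2n$-periodization of $P$, and fix a partition into $c=c(P)$ independent sets. Consider the event that all phases are below $n$ and are constant within each set. It has probability $n^c/(2n)^K$.

Given any such phases, stationarity and independence show that the first $n$ observations have law $P_n$. Therefore $P_n\le2^Kn^{K-c}Q_n$, and the claim follows from $\mathbf E_Q[e]\le1$.

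**Proof of (iii).** If $[K]$ is linked, then $c=c^+=1$.

Now suppose that the remote past is trivial, and take a partition into $c(P)$ independent sets. By maximality, the two sides of any split of one of its parts are dependent. So at some level their quantizations $U,U'$ satisfy $H(U_1^\ell)>H(U_1^\ell\mid U'^\ell_1)$ for some $\ell$.

Keep only the blocks of length $\ell$ that start $L\ge\ell$ time units apart. The chain rule bounds the information rate from below by

$$\frac1L\Big[H(U_1^\ell\mid U_{\le\ell-L})-H(U_1^\ell\mid U'^\ell_1)\Big].$$

As $L\to\infty$, the first entropy converges to $H(U_1^\ell)$ by reverse martingale convergence. The bound is thus positive for large $L$. Every part is linked, so $c^+\le c$. ∎

**Proof of Corollary 1.** The process $E^*$ is bounded below by a positive constant, the weight of the partition into singletons. Part (i) follows from Fatou's lemma with Theorem 3(i) and Jensen's inequality with Theorem 3(ii).

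For (ii), the variables $e_n/n^r$ have bounded means, and the sequence $n^r/E_n^*$ is almost surely bounded.

The first claim in (iii) follows from Theorem 3(i). For the second, apply Theorem 3(ii) to $\mathbf 1\{\tau\le n\}/\alpha$. ∎

### A.4. Proof of Theorem 2

(i) Here $W^F=[K]\times\{2-n,\dots,2n-1\}$. Theorem 1(ii) with $\Lambda=(3n\mathbb Z)^K$ gives the first inequality.

Let $e^{(n)}$ be the e-value of Theorem 1(i) composed with $S^n$. It is an $\mathcal F_{3n}$-measurable e-value. Stationarity of $P$ gives $\mathbf E_P[\ln e^{(n)}]\ge D_n$, which proves the second inequality.

(ii) For integers $j\ge0$, let $n_j=\inf\{n:D_n\ge j\}$. Take weights $w_j$ that sum to one and are proportional to $1/((j+2)\ln^2(j+2))$. Put

$$E_n=\sum_{j:\,3n_j\le n}w_je^{(n_j)}.$$

This is a nondecreasing e-process. For $j=\lfloor D_n\rfloor\le K\ln n$ we have $n_j\le n$, so

$$\mathbf E_P[\ln E_{3n}]\ge D_n-1+\ln w_j\ge V_n-(1+o(1))\ln\ln n.$$

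(iii) Let $\omega$ be a uniform 2-adic integer, and let $\nu$ denote the 2-adic valuation. Let $P$ be the law of

$$X_{i,t}=\nu(\omega+t)+\theta_{i,t},\qquad i=1,2,$$

where the $\theta_{i,t}$ are i.i.d. uniform on $[0,1)$ and independent of $\omega$. This law is ergodic, being a factor of the product of an ergodic rotation and a Bernoulli shift.

*Fixed sample sizes.* Let $2^k\le n<2^{k+1}$ with $k\ge1$. Call an observation *high* if it is at least $k$. Let $B_{i,t}$ be the event that stream $i$ has exactly one high observation in $\{1,\dots,2^k\}$, at time $t$. The event $B=\bigcup_t(B_{1,t}\cap B_{2,t})$ has $P$-probability one.

For $0<u<2^{k-1}$, at least one of $t+u$ and $t-u$ lies in $\{1,\dots,2^k\}$. So any $2^{k-1}$ consecutive shifts of $B_{1,t}$ are disjoint. For $Q\in\mathcal H_0$, invariance under shifts of the first stream gives

$$Q(B_{1,t}\cap B_{2,t})\le2^{1-k}Q(B_{2,t}).$$

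Thus $2^{k-1}\mathbf 1_B$ is an e-value. Together with Theorem 3(ii), this gives $|V_n-\ln n|\le\ln4$.

*A bound on the supremum.* Let $Q$ now be the product of the two marginals of $P$. We claim that every e-process satisfies

$$\mathbf E_Q\Big[\sup_{n\ge1}E_n\Big]\le1.\tag{10}$$

Fix two words of length $L$, each with distinct letters, and repeat them periodically with independent uniform phases. This is a null law, and under it the first observation determines all later ones. The first time at which $E_n$ is maximal over $n\le N$ therefore agrees almost surely with a stopping time. So $\max_{n\le N}E_n$ has mean at most one under this law.

Average over words drawn from $Q$, whose letters are almost surely distinct. The resulting $L$-periodization dominates $((L-N+1)/L)^2Q_N$ on $\mathcal F_N$. Letting $L\to\infty$ and then $N\to\infty$ proves (10).

*The lower bound on the cost.* Under $Q$, the streams are built from independent 2-adic integers $\omega$ and $\omega'$. Fix $j\ge1$, and let

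$$\Omega_k=\{\nu(\omega+t)<k+j\text{ for }1\le t\le a2^k\},\qquad\text{so that}\qquad P(\Omega_k)\ge1-a2^{-j}.$$

The events $\{\nu(\omega'-\omega)=k+j\}$ are disjoint in $k$, are independent of $\omega$, and have probabilities $2^{-k-j-1}$. On the intersection of the $k$th event with $\Omega_k$, we have $\nu(\omega'+t)=\nu(\omega+t)$ for $1\le t\le a2^k$. So (10) yields

$$\sum_{k\ge1}2^{-k-j-1}\,\mathbf E_P[E_{a2^k}\mathbf 1_{\Omega_k}]\le1.$$

Since $\sum_k1/k$ diverges, $\mathbf E_P[E_{a2^k}\mathbf 1_{\Omega_k}]\le2^k/k$ for infinitely many $k$. Theorem 3(ii) also gives $\mathbf E_P[E_{a2^k}]\le4a2^k$. For those $k$, the variable

$$2^{-k}E_{a2^k}\big(k\mathbf 1_{\Omega_k}+\mathbf 1_{\Omega_k^c}\big)$$

has $P$-mean at most $1+4a$. By Jensen's inequality,

$$\mathbf E_P[\ln E_{a2^k}]\le k\ln2-(1-a2^{-j})\ln k+\ln(1+4a).$$

Compare this with $V_{2^k}\ge k\ln2-\ln4$. The upper limit in (iii) is at least $1-a2^{-j}$, and $j$ is arbitrary. ∎

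### A.5. Proof of Proposition 3

Put $s_u=n^{-1}\sum_{v=u}^{n-1}f\circ S^v$, with $s_n=0$. For $0\le u<n$,

$$\frac1n\,e\circ S^u\le(s_u-s_{u+1})\exp(-s_u)\le\int_{s_{u+1}}^{s_u}\exp(-s)\,\mathrm ds.$$

The right sides sum to at most one. Hence $\mathbf E_Q[e]\le1$ for every stationary $Q$.

The statistic $e$ is $\mathcal F_{2n}$-measurable. Under $P$, the average in its exponent has mean $\int f\,\mathrm d\bar P_n=1$. This gives the equality and the last inequality.

Finally, the $2n$-periodization $Q$ of $P$ satisfies $Q_n\ge\bar P_n/2$. Every $\mathcal F_n$-measurable e-value $e'$ therefore has $\mathbf E_P[e'/f]\le2$. Jensen's inequality gives $V_n\le\mathrm{KL}(P_n\|\bar P_n)+\ln2$. ∎
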